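# Dual averaging with bounded variation of subgradients: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nesterov showed that the accuracy of Truncated Dual Averaging is controlled by the differences between the answers of the oracle, whatever their size. We derive his theorem from one elementary inequality and a telescoping sum, without conjugate functions. The same inequality gives his rate for the method of Simple Averages, with a smaller constant and with no bound on the test points.

**Keywords:** convex optimization, dual averaging, bounded variation, gap functions, summation by parts.

## 1 Introduction

**Motivation.** Let $Q$ be a closed convex set, and let $\mathcal G$ be an oracle on $Q$ whose answers satisfy

$$\|g_x-g_y\|_*\le M,\qquad g_x\in\mathcal G(x),\quad g_y\in\mathcal G(y),\quad x,y\in Q. \tag{1.1}$$

The basic example is a subgradient oracle for the convex problem

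$$\min_x\{f(x):\ x\in Q\}. \tag{1.2}$$

Unlike the Lipschitz constant, $M$ is the same for $f$ and for all its linear perturbations. In [7], Nesterov proved that Dual Averaging [6] admits efficiency estimates in terms of $M$. His main result [7, Theorem 3] bounds the primal-dual gap of a truncated version of the method. A companion result [7, Theorem 2] bounds the objective values of the original version.

Both proofs follow the evolution of a conjugate function $V_\beta$. They use its differentiability, the formula for its gradient, the Lipschitz continuity of this gradient, its homogeneity, and its tangent inequality at zero. The recursion is derived once for each theorem, and each time the initial term needs its own estimate.

Related bounds are known in online learning. Hazan and Kale [1] bounded the regret by the variation of the costs. The *optimistic* methods of Rakhlin and Sridharan [9] add to the model a prediction of the next gradient, which can be the average of the previous ones. Their theory covers variable regularizers [3, 5, 8]. It proceeds through a general regret decomposition, with the predictions absorbed in the regularizers (see [3]). We are not aware of a published derivation of Nesterov's theorem along these lines, or of any other proof of it.

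In this note we need neither the conjugate function nor that general theory. The idea is that a test point almost minimizes the model which already includes its own subgradient, provided that the prox-term is scaled up in proportion to the total weight. Adding up these inequalities proves the theorem, first iteration included.

Two ingredients are borrowed. Comparing a new subgradient with the average of the old ones, and scaling the prox-parameter by the total weight, come from [7]. Summation by parts is used as in the analysis of Follow the Leader by Huang, Lattimore, György and Szepesvári [2, Proposition 3.1], who trace the identity to McMahan [4].

Section 2 describes the methods and their gap functions. Section 3 proves the main theorem. In Section 4 we treat simple averages, where the assumption of bounded test points turns out to be unnecessary.

**Notation and generalities.** The set $Q$ lies in a finite-dimensional space $E$ with norm $\|\cdot\|$, and $\|\cdot\|_*$ is the dual norm on $E^*$. We fix a continuous *prox-function* $d$ on $Q$, strongly convex with parameter $\sigma>0$:

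$$d(\alpha y+(1-\alpha)z)\le \alpha d(y)+(1-\alpha)d(z)-\tfrac12\sigma\alpha(1-\alpha)\|y-z\|^2$$

for $y,z\in Q$ and $\alpha\in[0,1]$. Its minimizer on $Q$ is $x_0$, and $d(x_0)=0$.

For $a\in E^*$ and $\mu>0$, the function $\phi(x)=\langle a,x\rangle+\mu d(x)$ has a unique minimizer $z$ on $Q$, and

$$\langle a,z-y\rangle\le \mu\left[d(y)-d(z)-\tfrac12\sigma\|y-z\|^2\right],\qquad y\in Q. \tag{1.3}$$

To see this, divide the inequality

$$0\le\phi(\alpha y+(1-\alpha)z)-\phi(z)\le\alpha\left[\phi(y)-\phi(z)-\tfrac12\mu\sigma(1-\alpha)\|y-z\|^2\right]$$

by $\alpha$ and let $\alpha\downarrow0$. The case $a=0$ gives $d(y)\ge\frac12\sigma\|y-x_0\|^2$.

## 2 Averaging schemes and their gap functions

We write both methods of [7] as one scheme. Its parameters are an initial weight $S_0\ge0$ and positive sequences $\{\lambda_k\}_{k\ge1}$ and $\{\mu_k\}_{k\ge0}$.

$$\boxed{\begin{array}{l}
\textbf{Initialization: } \text{Get } g_0\in\mathcal G(x_0)\text{ and put } a_0=g_0.\\[4pt]
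\textbf{Iteration } (k\ge1):\\[2pt]
\quad 1.\ \text{Find } x_k=\arg\min\limits_{x\in Q}\{\langle a_{k-1},x\rangle+\mu_{k-1}d(x)\}.\\[2pt]
\quad 2.\ \text{Get } g_k\in\mathcal G(x_k).\\[2pt]
\quad 3.\ \text{Put } S_k=S_{k-1}+\lambda_k \text{ and } a_k=a_{k-1}+\frac{\lambda_k}{S_k}(g_k-a_{k-1}).
\end{array}} \tag{2.1}$$

Thus, $a_k$ is a convex combination of $g_0,\dots,g_k$, and

$$s_k\stackrel{\rm def}{=}S_ka_k=S_0g_0+\sum_{i=1}^k\lambda_ig_i .$$

In *Truncated Dual Averaging* (TDA) [7, (4.3), (4.4)], the point $x_1$ minimizes $\lambda_1\langle g_0,x\rangle+\beta_0d(x)$. For $k\ge1$, the point $x_{k+1}$ minimizes $\sum_{i=1}^k\lambda_i\langle g_i,x\rangle+\beta_kd(x)$. Here all $\beta_k$ are positive and $\beta_1=\beta_0$. This is scheme (2.1) with

$$S_0=0,\qquad \mu_k=\frac{\beta_k}{S_k}\quad (k\ge1),\qquad \mu_0=\mu_1=\frac{\beta_0}{\lambda_1}. \tag{2.2}$$

The method of *Simple Averages* (SA) [7, (2.13), (2.18)] is scheme (2.1) with

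$$S_0=1,\qquad\lambda_k\equiv1,\qquad\mu_k=\frac{\gamma}{\sqrt{k+1}},\qquad\gamma>0. \tag{2.3}$$

Denote $R_k(x)=\sum_{i=1}^k\lambda_i\langle g_i,x_i-x\rangle$. For $D\ge0$ and $\beta>0$, the *gap* and the *upper gap* are

$$\begin{aligned}
\delta_k(D)&=\max_{x\in Q}\{R_k(x):\ d(x)\le D\},\\
\Delta_k(\beta,D)&=\max_{x\in Q}\{R_k(x)+\beta(D-d(x))\}.
\end{aligned} \tag{2.4}$$

These are the functions $\delta_k^+$ and $\Delta_k^+$ of [7, (4.1)]. We have $\delta_k(D)\le\Delta_k(\beta,D)$, since the added term is non-negative when $d(x)\le D$.

Finally, for any $x\in Q$, summation by parts gives

$$S_0\langle g_0,x_1-x\rangle+R_k(x)=\sum_{i=1}^{k-1}\langle s_i,x_i-x_{i+1}\rangle+\langle s_k,x_k-x\rangle. \tag{2.5}$$

Indeed, on the right the differences paired with $\lambda_jg_j$ add up to $x_j-x$, and those paired with $S_0g_0$ add up to $x_1-x$.

## 3 Oracles with bounded variation

Every term on the right of (2.5) is bounded by the following inequality. Denote

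$$b_i=S_i\mu_{i-1},\qquad \varepsilon_i=\frac{\lambda_i^2M^2}{2\sigma b_i},\qquad i\ge1 .$$

**Lemma 1** *Let the oracle in scheme (2.1) satisfy (1.1). Then for all $i\ge1$ and $y\in Q$,*

$$\langle s_i,x_i-y\rangle\le b_i\,[d(y)-d(x_i)]+\varepsilon_i. \tag{3.1}$$

**Proof:**
Since $a_{i-1}$ is an average of answers of the oracle, $\|g_i-a_{i-1}\|_*\le M$. Put $t=\|x_i-y\|$. By Step 3 of (2.1), and by (1.3) applied to Step 1,

$$\begin{aligned}
\langle s_i,x_i-y\rangle&=S_i\langle a_{i-1},x_i-y\rangle+\lambda_i\langle g_i-a_{i-1},x_i-y\rangle\\
&\le b_i\,[d(y)-d(x_i)]-\tfrac12\sigma b_it^2+\lambda_iMt .
\end{aligned}$$

The maximum in $t$ of $\lambda_iMt-\frac12\sigma b_it^2$ is $\varepsilon_i$. □

**Theorem 1** (Nesterov [7, Theorem 3]) *Let TDA be applied to an oracle satisfying (1.1). Suppose that $d(x_i)\le D$ and $\mu_{i+1}\le\mu_i$ for all $i\ge1$. Then for every $k\ge1$,*

$$\delta_k(D)\le\Delta_k(\beta_k,D)\le D\left[\beta_0+\sum_{i=2}^k\frac{\lambda_i\beta_{i-1}}{S_{i-1}}\right]+\frac{M^2}{2\sigma}\sum_{i=1}^k\frac{\lambda_i^2}{\beta_{i-1}}. \tag{3.2}$$

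**Proof:**
Put $r_i=D-d(x_i)\in[0,D]$ and take $y=x_{i+1}$ in (3.1). Since $S_i=S_{i-1}+\lambda_i$ and $\mu_{i-1}\ge\mu_i$,

$$\begin{aligned}
\langle s_i,x_i-x_{i+1}\rangle&\le S_i\mu_{i-1}(r_i-r_{i+1})+\varepsilon_i\\
&\le S_{i-1}\mu_{i-1}r_i-S_i\mu_ir_{i+1}+\lambda_i\mu_{i-1}D+\varepsilon_i .
\end{aligned}$$

Add these inequalities for $i=1,\dots,k$. By (2.5) and $S_0=0$, we get

$$R_k(x_{k+1})+\beta_kr_{k+1}\le\sum_{i=1}^k(\lambda_i\mu_{i-1}D+\varepsilon_i). \tag{3.3}$$

The left-hand side is $\Delta_k(\beta_k,D)$, because $x_{k+1}$ minimizes $\langle s_k,x\rangle+\beta_kd(x)$ on $Q$. The right-hand side does not exceed that of (3.2), by (2.2) and $b_i\ge\beta_{i-1}$. □

Let us explain the link with optimistic methods. Multiplying the objective in Step 1 by $S_i$, we see that $x_i$ minimizes

$$\langle s_{i-1}+\lambda_ia_{i-1},x\rangle+b_id(x).$$

So ordinary Dual Averaging is already optimistic in the sense of [9], with prediction $a_{i-1}$ and prox-coefficient $b_i$. Lemma 1 is the usual stability estimate for this auxiliary problem, and it replaces the smoothness of $V_\beta$ used in [7]. The coefficients $b_i$ need not be monotone under the assumptions of Theorem 1.

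For general parameters, the condition $d(x_i)\le D$ cannot be dropped from Theorem 1. Take $Q=[-4,4]$, $d(x)=\frac12x^2$ and $\mathcal G\equiv1$, so that $M=0$. Let $\lambda_1=\lambda_2=\beta_0=\beta_1=1$ and $\beta_2=\frac12$. Then $x_1=x_2=-1$ and $x_3=-4$. For $D=0$ we get $\Delta_2(\beta_2,0)=2$, while the right-hand side of (3.2) vanishes.

## 4 Simple averages

If the coefficients $b_i$ do not decrease, we can add the inequalities (3.1) without any bound on the test points.

**Lemma 2** *Let the oracle in scheme (2.1) satisfy (1.1), and let $b_1\le\dots\le b_k$. Then for all $x\in Q$,*

$$S_0\langle g_0,x_1-x\rangle+b_1d(x_1)+R_k(x)\le b_kd(x)+\sum_{i=1}^k\varepsilon_i. \tag{4.1}$$

**Proof:**
By Lemma 1, the right-hand side of (2.5) is at most

$$b_kd(x)-b_1d(x_1)-\sum_{i=2}^k(b_i-b_{i-1})d(x_i)+\sum_{i=1}^k\varepsilon_i .$$

All terms $(b_i-b_{i-1})d(x_i)$ are non-negative. □

**Theorem 2** *Let problem (1.2) have a solution $x^*$, and let its subgradient oracle satisfy (1.1). Then for every $N\ge1$ the SA-method ensures*

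$$\frac1N\sum_{k=1}^Nf(x_k)-f(x^*)\le\frac1{\sqrt N}\left[\Big(1+\frac1N\Big)\gamma\,d(x^*)+\frac{M^2}{\gamma\sigma}\right]. \tag{4.2}$$

**Proof:**
By (2.3), $b_i=\gamma(\sqrt i+1/\sqrt i)$, which increases for $i\ge1$. By convexity of $f$,

$$\begin{aligned}
0\le f(x_1)-f(x^*)&\le\langle g_1,x_1-x_0\rangle+\langle g_0,x_0-x^*\rangle\\
&\le\langle g_0,x_1-x^*\rangle+M\|x_1-x_0\|\\
&\le\langle g_0,x_1-x^*\rangle+b_1d(x_1)+\varepsilon_1 .
\end{aligned}$$

The last step uses $Mt\le\frac12\sigma b_1t^2+\varepsilon_1$ and $\frac12\sigma\|x_1-x_0\|^2\le d(x_1)$. Hence (4.1) with $x=x^*$ yields

$$\sum_{k=1}^N[f(x_k)-f(x^*)]\le R_N(x^*)\le b_Nd(x^*)+2\varepsilon_1+\sum_{i=2}^N\varepsilon_i .$$

Since $b_1=2\gamma$ and $b_i\ge\gamma\sqrt i$, we have

$$2\varepsilon_1+\sum_{i=2}^N\varepsilon_i\le\frac{M^2}{2\gamma\sigma}\sum_{i=1}^N\frac1{\sqrt i}\le\frac{M^2}{\gamma\sigma}\sqrt N .$$

Division by $N$ gives (4.2). □

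This contains [7, Theorem 2]. There, the first term in the brackets is $2\gamma D$, and $D$ must bound both $d(x^*)$ and all the values $d(x_k)$.

The same improvement holds for the gap of TDA with $\lambda_k\equiv1$, $\beta_0=\gamma$ and $\beta_k=\gamma\sqrt k$ for $k\ge1$. In this case $b_1=\gamma$ and $b_i=\gamma i/\sqrt{i-1}$ for $i\ge2$. This sequence increases and satisfies $\gamma\sqrt i\le b_i\le\gamma\sqrt{i+2}$. Therefore, wherever the test points lie, Lemma 2 gives

$$\frac1k\,\delta_k(D)\le\frac1{\sqrt k}\left[\sqrt{1+\frac2k}\;\gamma D+\frac{M^2}{\gamma\sigma}\right],\qquad k\ge1,\quad D\ge0 .$$
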